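# Nearly minimax one-pass density estimation via arbitrary finite mixture sieves

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much accuracy is lost when the weights of a mixture are fitted to an i.i.d. data stream of known length $n$. We construct a variant of the exponentiated gradient algorithm that reads each observation once, stores $O(M)$ numbers and performs $O(M)$ operations per observation, where $M$ is the number of components. For every choice of the $M$ component densities, its Kullback–Leibler risk over their mixtures is at most $C\log^7(Mn)(\mathcal R_n+1/n)$, where $\mathcal R_n$ is the minimax squared Hellinger risk of that particular model and $C$ is an absolute constant. The algorithm sees only the values of the component densities at the data. It needs no smoothness, no tail condition and no bound on likelihood ratios. The proof also identifies $\mathcal R_n$, to the same precision, through the spectrum of the Fisher information. As an application, we estimate elliptic densities with the consistency property, known centre and unknown full rank eccentricity matrix in one pass. In fixed dimension and for every mixing law, the uniform error on compact sets excluding the centre is $O_p(n^{-1/2}\log^5 n)$.

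## 1 Introduction

Mixtures are among the most convenient devices for estimating a density without committing to a parametric form. A fitted mixture is always a valid density, and restrictions such as monotonicity or elliptical symmetry can be imposed through the choice of components. When the components form a fine grid, or sieve, the weights solve a convex problem. The usual ways of solving it keep the whole sample and visit it many times.

Battey and Linton (2013) proposed to avoid this with the on-line exponentiated gradient (EG) algorithm of Helmbold et al. (1997). They considered elliptic densities with the consistency property of Kano (1994), that is, scale mixtures of normals, and gave rates between $n^{-1/4}$ and $n^{-3/8}$ according to the tail of the mixing law. Batch likelihood estimators of normal mixtures, by contrast, attain nearly parametric rates under suitable tail or support conditions (Ghosal and van der Vaart, 2001; Ignatiadis and Sen, 2025; Han et al., 2026). This raises a question about sieves in general: must an estimator as cheap as EG converge more slowly than the best estimator?

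The on-line bounds known to us do not answer it. Those for EG require bounded likelihood ratios. Algorithms of comparable cost that dispense with this requirement have excess risk of order $\sqrt{M/n}$, up to logarithms (Orseau et al., 2017; Tsai et al., 2024). More expensive procedures reach $M\log n/n$ (Cover, 1991; Jézéquel et al., 2022). Even a bound of order $M/n$ is inadequate for a sieve. The grid must be fine for the approximation error to be small, and $M$ then far exceeds the number of parameters that the data can resolve.

We show that, up to logarithmic factors and an additive term of order $1/n$, nothing need be lost. A single algorithm, with the same order of cost as EG, attains the minimax rate of whichever sieve it is given. It is not told that rate, nor any property of the components. The number of resolvable parameters turns out to be an effective rank of the matrix of posterior component probabilities. Although the algorithm never forms a matrix, this rank governs both its sampling error and the bias it incurs by truncating large likelihood ratios.

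## 2 The model and its properties

Let $f_1,\dots,f_M$ be probability densities with respect to a common measure on an arbitrary space. Let $\mathcal S$ be the probability simplex in $\mathbb R^M$, and define the sieve

$$\mathcal F_M=\Big\{f_w=\sum_{i=1}^M w_if_i:\ w\in\mathcal S\Big\}.$$

An observation $X$ enters the algorithm only through the vector $A=(f_1(X),\dots,f_M(X))$. For $w\in\mathbb R_+^M$ write $w(A)=\sum_iw_iA_i$ and $|w|=\sum_iw_i$. Throughout, $M,n\ge2$, $L=\log(Mn)$, and $C$ denotes an absolute constant that may change from line to line.

**Condition 1.** *The algorithm receives $n$ independent copies of a random vector $A\in\mathbb R_+^M\setminus\{0\}$ with law $P$.*

We use $P$ as a linear functional acting on a fresh copy of $A$, and reserve $\mathbb E$ for expectation over the sample. Let $w^*$ maximise $P\log\{w(A)/|A|\}$ over $\mathcal S$. Then $w^*(A)>0$ almost surely, and the first order condition is

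$$P\{A_i/w^*(A)\}\le1,\qquad i=1,\dots,M. \tag{2.1}$$

The excess risk of $w\in\mathcal S$ is $\mathcal E(w)=P\log\{w^*(A)/w(A)\}$.

For a positive semidefinite matrix $\Sigma$ and $\gamma>0$, put $\mathrm{df}_\gamma(\Sigma)=\operatorname{tr}\{\Sigma(\Sigma+\gamma I)^{-1}\}$. For a random vector $\pi$, write $\mathrm{df}_\gamma(\pi)$ for $\mathrm{df}_\gamma(P\pi\pi^T)$. The effective dimension of $P$ is

$$d_n=1+\sup_{u\in\mathcal S}\mathrm{df}_{1/n}(\pi^u),\qquad \pi_i^u=\frac{u_iA_i}{u(A)+w^*(A)}. \tag{2.2}$$

That of the sieve is

$$D_n=1+\sup_{u\in\mathcal S}\mathrm{df}_{1/n}(\mathcal I(u)),\qquad \mathcal I(u)_{ij}=\int_{f_u>0}\frac{u_if_i\,u_jf_j}{f_u}. \tag{2.3}$$

**Remark.** The matrix $\mathcal I(u)$ holds the second moments of the posterior component probabilities, and $\mathcal I(u)-uu^T$ is the Fisher information for the logarithms of the weights. Thus $D_n$ counts the directions in which a bounded multiplicative change of the weights is detectable from $n$ observations. It never exceeds one plus the dimension of the span of the $f_i$, and it can be much smaller.

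Write $\mathrm H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\mathrm{KL}(f,g)=\int f\log(f/g)$, so that $\mathrm H^2\le\mathrm{KL}$. Our benchmark is

$$\mathcal R_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\,\mathrm H^2(f,\tilde f),$$

where the infimum is over all density estimators based on $n$ observations, with no limit on time or storage.

The application to elliptic densities uses one further condition.

**Condition 2.** *The observations are independent copies of $Y=\sqrt V\,\Omega^{1/2}Z\in\mathbb R^p$. Here $Z$ is standard normal, $V>0$ is independent of $Z$ with an arbitrary law $G$, and $\Omega$ has unit diagonal and least eigenvalue $\nu>0$.*

This is the centred model of Battey and Linton (2013) without their tail condition. We denote its density by $f_{\Omega,G}$.

## 3 Estimation via finite mixture sieves

### 3.1 One-pass estimation of the weights

Let $\eta>0$ be a small absolute constant, and set

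$$K=\lceil4L\rceil,\qquad J=K+\lceil\log_2M\rceil,\qquad T=\Big\lfloor\frac n{K^2(J+6)}\Big\rfloor,\qquad \lambda=\frac L{\eta^2T}.$$

If $T=0$, return the uniform weights. Otherwise start from $v=(1/M,\dots,1/M)$ and perform the following stage for $k=1,\dots,K$. Operations on vectors are coordinatewise, and every observation read is a new one.

1. *Calibration.* Set $\sigma_i=2^J$ for all $i$ and read $J$ blocks of $KT$ observations. After each block, halve $\sigma_i$ if the proportion of that block with $A_i>\sigma_iv(A)/2$ is at most $k\lambda$. For the rest of the stage put
$$\tilde A=\min\{A,\sigma\,v(A)\},\qquad \ell_y=\tfrac12v(A)+y(\tilde A),\qquad c=\mathbf 1+\lambda\sigma/112 .$$

2. *Fitting.* Set $x=0$ and repeat the following epoch $3K$ times.
   - Compute the average $\hat g$ of $\tilde A/\ell_x$ over $T$ observations.
   - Set $y_0=1/(M\sigma)$ and $\zeta_0=0$. For $t=1,\dots,T$ put
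   $$y_t=\min\big\{1,\ y_{t-1}\exp\big(\eta(\hat g-c+\zeta_{t-1})/\sigma\big)\big\},\qquad w_t=(x+y_t)/2, \tag{3.1}$$
   then read one observation and compute $\zeta_t=\tilde A/\ell_{w_t}-\tilde A/\ell_x$.
   - Replace $x$ by $T^{-1}\sum_tw_t$.

3. *Updating.* Replace $v$ by $v/2+x$.

The output is $\hat w=v/|v|$. The procedure reads $K^2(J+6)T\le n$ observations and holds a fixed number of vectors of length $M$.

Recursion (3.1) is EG with a separate learning rate $\eta/\sigma_i$ for each component and with a control variate. The threshold $\sigma_i$ estimates an upper quantile of the $i$th likelihood ratio, and replaces the bound on that ratio required by ordinary EG.

### 3.2 Two-stage estimation of an elliptic density

From the first $\lfloor n/2\rfloor$ observations compute the averages $\hat\tau_{jl}$ of $\operatorname{sign}(Y_jY_l)$ and put $\hat\Omega_{jl}=\sin(\pi\hat\tau_{jl}/2)$. If $\hat\Omega$ is not positive definite, replace it by the identity.

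Choose $b_n\in[\log n,n]$, and let $\theta_1,\dots,\theta_M$ be a minimal grid of spacing $p^{-1/2}n^{-1/4}$ covering $[-4b_n,4b_n]$. For each remaining observation compute $S=\log(Y^T\hat\Omega^{-1}Y/p)$ and censor it at $\pm b_n$. Apply the algorithm of section 3.1, taking as components the laws of $\theta_i+\log(\chi^2_p/p)$ censored in the same way. The estimate is

$$\hat f(y)=\sum_{i=1}^M\hat w_i\,\phi(y\,|\,e^{\theta_i}\hat\Omega), \tag{3.2}$$

where $\phi(\cdot\,|\,\Sigma)$ is the $N(0,\Sigma)$ density. Storage and cost per observation are $O(p^2+M)$, apart from one matrix inversion.

## 4 Statistical properties and practicalities

**Theorem 1.** *There are absolute constants $\eta$ and $C$ such that, under Condition 1,*
$$\mathbb E\,\mathcal E(\hat w)\le CL^7\,d_n/n .$$

The mixture model need not be correct in Theorem 1. The next result compares the bound with what any estimator can achieve.

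**Theorem 2.** *Let $f_1,\dots,f_M$ be arbitrary densities, and let the observations be i.i.d. with an arbitrary density $f$. Then*
$$\mathbb E\,\mathrm{KL}(f,f_{\hat w})\le CL^7\Big\{\frac{D_n}n+\min_{w\in\mathcal S}\mathrm{KL}(f,f_w)\Big\},\qquad \mathcal R_n(\mathcal F_M)\ge\frac{D_n-2}{Cn}. \tag{4.1}$$
*In particular,*
$$\sup_{f\in\mathcal F_M}\mathbb E\,\mathrm{KL}(f,f_{\hat w})\le CL^7\{\mathcal R_n(\mathcal F_M)+1/n\}. \tag{4.2}$$

**Corollary 1.** *Let $\mathcal F$ consist of all mixtures of a jointly measurable family of densities $\{f_\theta\}$. Suppose that the $M$ components of the sieve belong to this family and that $\sup_\theta\min_i\mathrm{KL}(f_\theta,f_i)\le1/n$. Then (4.2) holds with $\mathcal F$ in place of $\mathcal F_M$ on both sides.*

Hence, whenever such a grid has polynomial size, the full nonparametric model can be estimated in one pass at its minimax rate, up to $\log^7n$ and the term $1/n$. Examples are location mixtures of normal or Laplace densities over a bounded set in fixed dimension.

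**Theorem 3.** *Let Condition 2 hold with $p\le n$ and $n\ge4$, and let $\hat f$ be given by (3.2). Then*
$$\mathbb E\,\mathrm H^2(f_{\Omega,G},\hat f)\le C\Big\{\frac{p^2}{\nu^2n}+\frac{b_n(\log n+\sqrt{p\log n})\log^7n}{n}+\Pr\big(|\log(V\chi^2_p/p)|>b_n\big)\Big\}, \tag{4.3}$$
*where $\chi^2_p$ is independent of $V$. If $p$ and $\Omega$ are fixed and $b_n=\log n$, then for every $G$ and every compact $D\subset\mathbb R^p\setminus\{0\}$,*
$$\sup_{y\in D}|\hat f(y)-f_{\Omega,G}(y)|=O_p(n^{-1/2}\log^5n). \tag{4.4}$$

### 4.1 Selection of the tuning parameter

No tail exponent has to be estimated. The rate (4.4) holds for all mixing laws with the same $b_n$. For (4.3), suppose that $\Pr(V>x)+\Pr(V<1/x)=O(x^{-\alpha})$ for some unknown $\alpha>0$. The choice $b_n=\log^2n$ then makes the last term $o(1/n)$. For fixed $p$ and $\Omega$, the squared Hellinger risk over the whole of $\mathbb R^p$ is $O(\log^{10}n/n)$.

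### 4.2 Discussion of results

Statement (4.4) uses the loss of Theorem 1 of Battey and Linton (2013). It raises the exponent to $1/2$, up to logarithms, and removes the tail condition, with a sieve of order $n^{1/4}\log n$ components.

Our main contribution is (4.2), which holds sieve by sieve. Yang and Barron (1999) obtain minimax rates for general density classes from metric entropy, without computational constraints. Compton et al. (2026) construct batch estimators that are optimal in the worst case over all collections of $M$ densities. For exponential family kernels, Zhang (2026) compresses the sample to polylogarithmically many quadrature points, using analyticity of the kernel. Predictive recursion is as cheap as our procedure, but the general rate bounds of Martin and Tokdar (2009) are far from parametric.

Several ingredients are borrowed. The control variate is that of Johnson and Zhang (2013), used on streams by Frostig et al. (2015) under smoothness and strong convexity. Tsai et al. (2024) suggest variance reduction for the logarithmic loss as a direction for research. Inequality (5.12) is a standard bound for mirror descent with a predictable part (Rakhlin and Sridharan, 2013). The weights in Lemma 3 are a ridge version of Lewis weights (see Cohen and Peng, 2015), and the random sparsifications follow Maurey (see Pisier, 1981).

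The exponent 7 and the constants have not been optimised, and we make no claim about performance in small samples. Costs are counted in operations on real numbers, with the vector $A$ as input.

## 5 Proofs

**Proof of Theorem 1.** If $T=0$ then $n\le CL^3$, and the uniform weights have excess risk at most $\log M$. Assume therefore that $T\ge1$. The algorithm is unaffected by rescaling an observation, so we may suppose that $w^*(A)=1$. By (2.1), $Pu(A)\le|u|$ for all $u\ge0$. Adjoining an independent uniform variable, we take the space carrying $A$ to be nonatomic.

We assume $\eta\le1/7$, and $C$ does not depend on $\eta$ until $\eta$ is fixed after Lemma 4. At all times $2^{-J}\le v_i\le2$ and $1\le\sigma_i\le2^J$. Put

$$N=nM2^J,\qquad \kappa=26L(K+1)\lambda d_n ,$$

and note that $\log N\le CL$ and $\kappa\ge\lambda\ge1/n$.

The function $\mathrm{df}_\gamma(\Sigma)$ is increasing and subadditive in $\Sigma$, decreasing in $\gamma$, and at most $\min\{\operatorname{rank}\Sigma,\operatorname{tr}\Sigma/\gamma\}$. It satisfies $\mathrm{df}_\gamma(a\Sigma)\le a\,\mathrm{df}_\gamma(\Sigma)$ for $a\ge1$. In particular,

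$$\mathrm{df}_\gamma(\pi+e)\le2\,\mathrm{df}_\gamma(\pi)+2P\|e\|_2^2/\gamma. \tag{5.1}$$

Define $\pi^u$ by (2.2) for all $u\ge0$. It equals $\pi^{u/|u|}$ times a random scalar that is at most $1\vee|u|$. Hence

$$\mathrm{df}_\gamma(\pi^u)\le(1+|u|^2)\,d_n\qquad(\gamma\ge1/n). \tag{5.2}$$

Finally, let $\mathcal T=\sum_i\pi_i\otimes\pi_i$ act on $L^2(P)$. Its nonzero eigenvalues are those of $P\pi\pi^T$. Therefore $\mathrm{df}_\gamma(\pi)=\sum_i\mathrm{lev}_i(\pi)$, where the leverage scores are

$$\mathrm{lev}_i(\pi)=P\{\pi_i(\mathcal T+\gamma)^{-1}\pi_i\}=\sup_{\psi\ne0}\frac{(P\pi_i\psi)^2}{\sum_l(P\pi_l\psi)^2+\gamma P\psi^2}\le1. \tag{5.3}$$

We need two preliminary lemmata. The first shows that each component may be altered on its own rare event, even though the union of these events may have probability one.

**Lemma 1.** *If $u\in\mathcal S$, $\gamma\ge1/n$ and $P(B_i)\le\gamma$ for all $i$, then $\sum_iP\pi_i^u1_{B_i}\le26L\gamma d_n$.*

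*Proof.* Put $a_i=u_i\vee M^{-1}$. Let $t_i$ maximise $tP(B_i\cap\{\pi^u_i\ge t\})$ over $t\in[a_i,1]$, and put $B_i'=B_i\cap\{\pi_i^u\ge t_i\}$. Integrating the tail probability gives
$$P\pi_i^u1_{B_i}\le\gamma a_i+Lt_iP(B_i').$$

Let $\epsilon_i$ be independent Bernoulli$(t_i)$ variables and put $u_i'=\epsilon_iu_i/t_i\le1$. Then $\mathbb E_\epsilon u'=u$ and $\mathbb E_\epsilon|u'|^2\le2$.

Condition on $\epsilon_i=1$. On $B_i'$ we have $u_i'A_i\ge1+u(A)$, while $1+\sum_{l\ne i}u_l'A_l$ has mean at most $1+u(A)$. By Jensen's inequality, $\pi_i^{u'}$ has conditional mean at least $1/2$ there. Take $\psi=1_{B_i'}$ in (5.3). Since $\sum_l\pi_l^{u'}\le1$, the denominator is at most $2\gamma P(B_i')$. A second use of Jensen's inequality gives
$$\mathbb E_\epsilon\{\mathrm{lev}_i(\pi^{u'})\mid\epsilon_i=1\}\ge P(B_i')/(8\gamma).$$
Multiplying by $t_i$, summing and using (5.2), we obtain $\sum_it_iP(B_i')\le24\gamma d_n$. Since $\sum_ia_i\le2$, the claim follows. □

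**Lemma 2.** *Let $Y_1,\dots,Y_T$ be adapted with $|Y_t|\le b$, and let $\mathbb E_t$ denote expectation given the past of $Y_t$. There is $Z\ge0$ with $\mathbb EZ\le2/N$ such that*
$$\Big|\frac1T\sum_t(Y_t-\mathbb E_tY_t)\Big|\le\eta\Big\{\frac1{bT}\sum_t\mathbb E_tY_t^2+C\lambda b(1+Z)\Big\}.$$

*Proof.* Put $U_\pm=\pm(\eta/b)\sum_t(Y_t-\mathbb E_tY_t)-(\eta/b)^2\sum_t\mathbb E_tY_t^2$. Since $e^s\le1+s+s^2$ for $s\le1$, we have $\mathbb Ee^{U_\pm}\le1$. Take $Z=\sum_\pm(U_\pm-\log N)_+$ and use $1/(\eta T)=\eta\lambda/L$. □

**Control over the thresholds.** Say that the calibration in stage $k$ succeeds if, for every $i$,

$$P\{A_i>\sigma_iv(A)\}\le(k+\tfrac14)\lambda,\qquad\text{and}\qquad \sigma_i=1\ \text{ or }\ P\{A_i>\sigma_iv(A)/2\}\ge(k-\tfrac14)\lambda. \tag{5.4}$$

The first property holds at the initial value $2^J$. So (5.4) can fail only if some block halves $\sigma_i$ when the tested probability exceeds $(k+\frac14)\lambda$, or declines to halve it when that probability is below $(k-\frac14)\lambda$. By Bernstein's inequality, each such error has probability at most $\exp\{-KT\lambda/(48k)\}\le1/(Mn)$. All calibrations therefore succeed with probability at least $1-JK/n$.

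We now fix a stage and condition on a successful calibration. By Lemma 1,

$$\sum_iP\pi_i^u1\{\tilde A_i\ne A_i\}\le(1\vee|u|)\kappa\qquad(u\ge0). \tag{5.5}$$

Put $\tilde\pi_i^u=u_i\tilde A_i/\{1+u(\tilde A)\}$. Then $\|\tilde\pi^u-\pi^u\|_1\le2u(A-\tilde A)/\{1+u(A)\}$. Thus (5.1), (5.2) and (5.5) give

$$\lambda\,\mathrm{df}_\lambda(\tilde\pi^u)\le10(1+|u|^2)\kappa. \tag{5.6}$$

The fitting step aims to minimise the convex function
$$\Phi(y)=\tfrac12|v|-1+\langle c,y\rangle-P\log\ell_y$$
over $\mathcal B=[0,1]^M$. Let $\varphi(r)=r-1-\log r$. Since $P\ell_y\le|v|/2+|y|$, we have

$$\Phi(y)\ge\lambda\langle\sigma,y\rangle/112+P\varphi(\ell_y)\ge0,\qquad |y|\le2+2\Phi(y). \tag{5.7}$$

The last inequality uses Jensen's inequality and $\log s\le s/2$.

Fix an epoch and condition on its starting value $x$. Define
$$z=\tilde A/\ell_x,\qquad h_y=\langle y-x,z\rangle=\ell_y/\ell_x-1,\qquad \varrho(h)=\frac{h^2}{1+|h|},$$
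and put $Q(y)=P\varrho(h_y)$ and $\mathcal L(y)=Q(y)+\Phi(y)$. Both $Q$ and $\mathcal L$ are convex. Moreover,

$$0\le z_i\le2\sigma_i,\qquad \langle y,z\rangle\le1+h_y\le2+\varrho(h_y),\qquad |h_y|\le2N/n. \tag{5.8}$$

**Control over the gradient error.** Let $P_T$ be the empirical measure of the observations that form $\hat g$, and put $\xi=(P_T-P)z$.

**Lemma 3.** *Let $s=\Phi(x)+\kappa$. There is a random variable $W$ with $\mathbb EW\le C\eta s$ such that $|\langle\xi,y-x\rangle|\le C\eta\mathcal L(y)+W$ for all $y\in\mathcal B$.*

*Proof.* Let $\mathcal K=\{u\in\mathcal B:\mathcal L(u)\le2s\}$, a compact convex set containing $x$. In Steps 1 to 3 we fix $u\in\mathcal K$ and construct $\rho\in\mathbb R_+^M$ such that $\langle\rho,u\rangle\le C_1s$ and

$$\mathbb E\sup_{y\in\mathcal B}\Big[|\langle\xi,y-x\rangle|-C_1\eta\{Q(y)+\langle\rho,x+y\rangle\}\Big]\le C_1\eta s, \tag{5.9}$$

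where $C_1$ is an absolute constant.

*Step 1: choice of weights.* If $s\ge1$ let $\mathcal G=\emptyset$, and otherwise let $\mathcal G=\{\ell_x\ge1/2,\ \ell_u\le2\}$. By (5.7), $P(\mathcal G^c)\le Cs$. On $\mathcal G$ we have $v(A)\le4$, $u(\tilde A)\le2$ and $\langle u,z\rangle\le4$.

Put $g_i=z_i1_{\mathcal G}$. Brouwer's theorem on $\prod_i[\sigma_i,2\sqrt n\sigma_i]$ gives a vector $R$ such that
$$R_i^2=\max\big[\sigma_i^2,\ P\{g_i(\mathcal T+\lambda)^{-1}g_i\}\big],\qquad \mathcal T=\sum_lq_l\otimes q_l,\qquad q_l=(u_l/R_l)^{1/2}g_l .$$
Then $\|q\|_2^2\le8$ pointwise and $\mathrm{df}_\lambda(q)\le\langle R,u\rangle$.

*Step 2: the weights are small.* We claim that

$$\lambda\langle R,u\rangle\le Cs. \tag{5.10}$$

By (5.7) it suffices to treat the indices in $\mathcal J=\{i:R_i>\sigma_i\}$. This set is empty if $s\ge1$, so we may assume that $s<1$ and hence $|u|\le6$.

For $i\in\mathcal J$ we have $u_iR_i=\mathrm{lev}_i(q)\le1$. Let $\epsilon_i$, $i\in\mathcal J$, be independent Bernoulli$(u_iR_i)$ variables. Put $u_i'=\epsilon_i/R_i$ on $\mathcal J$ and $u_i'=0$ elsewhere. Then $\mathbb E_\epsilon u'\le u$, $\mathbb E_\epsilon u_l'^2\le u_l/R_l$ and $\mathbb E_\epsilon|u'|^2\le C$.

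Fix $i\in\mathcal J$ and condition on $\epsilon_i=1$. With $\psi_i=(\mathcal T+\lambda)^{-1}g_i$,
$$R_i^2=Pg_i\psi_i=\sum_l(u_l/R_l)(Pg_l\psi_i)^2+\lambda P\psi_i^2 .$$
Apply (5.3) to $\tilde\pi^{u'}$ with the test function $\psi=\{1+u'(\tilde A)\}\psi_i1_{\mathcal G}/\ell_x$. Then $P\tilde\pi_l^{u'}\psi=u_l'Pg_l\psi_i$, so the numerator equals $R_i^2$.

At each point of $\mathcal G$, $u'(\tilde A)$ is a sum of independent terms in $[0,4]$ with conditional mean at most 6. It follows that $\mathbb E_\epsilon(P\psi^2\mid\epsilon_i=1)\le CP\psi_i^2$, and the denominator has conditional mean at most $CR_i^2$. By Jensen's inequality, $\mathrm{lev}_i(\tilde\pi^{u'})$ has conditional mean at least $1/C$. Summing over $i$ and using (5.6),
$$\sum_{i\in\mathcal J}u_iR_i\le C\,\mathbb E_\epsilon\mathrm{df}_\lambda(\tilde\pi^{u'})\le C\kappa/\lambda .$$
This proves (5.10).

*Step 3: decomposition of $\xi$.* Put $\rho_i=Pz_i1_{\mathcal G^c}+\lambda R_i$. By (5.8) and (5.10),
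$$\langle\rho,u\rangle\le2P(\mathcal G^c)+Q(u)+Cs\le Cs .$$

Let $\Sigma_\lambda=Pqq^T+\lambda I$, $\beta_i=\Sigma_\lambda^{-1}Pqg_i$ and $e_i=g_i-\langle\beta_i,q\rangle$. The ridge regression identity gives
$$Pe_i^2+\lambda\|\beta_i\|_2^2=\lambda P\{g_i(\mathcal T+\lambda)^{-1}g_i\}\le\lambda R_i^2,$$
and in particular $|e_i|\le5R_i$. We have
$$\xi_i=(P_T-P)z_i1_{\mathcal G^c}+(P_T-P)e_i+Pg_i\Lambda,\qquad \Lambda(\omega)=q(\omega)^T\Sigma_\lambda^{-1}(P_T-P)q .$$

Apply Lemma 2 to the first two terms, with $b=2\sigma_i$ and $b=5R_i$. Their sum is at most $C\eta(\rho_i+\lambda R_iZ_i)$ in absolute value, where $\mathbb EZ_i\le4/N$.

For the third term put $\tau^2=\lambda q^T\Sigma_\lambda^{-1}q$. Then $\tau\le3$ and $P\tau^2=\lambda\,\mathrm{df}_\lambda(q)\le Cs$. For fixed $\omega$, the variable $q(\omega)^T\Sigma_\lambda^{-1}q$ is bounded by $3\tau(\omega)/\lambda$ and has second moment at most $\tau(\omega)^2/\lambda$. Lemma 2 gives
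$$|\Lambda(\omega)|\le C\eta\tau(\omega)\{1+Z(\omega)\},\qquad \mathbb EZ(\omega)\le2/N .$$
Since $\tau|h|\le C\{\varrho(h)+\tau^2\}$, we conclude that for every $y\in\mathcal B$,
$$|\langle\xi,y-x\rangle|\le C\eta\Big\{Q(y)+\langle\rho,x+y\rangle+P\tau^2+\lambda\sum_iR_iZ_i+\frac Nn PZ\Big\}.$$
As $\sum_iR_i\le2N$, the last three terms have expectation at most $Cs$. This proves (5.9).

*Step 4: one vector $\rho$ for all $u$.* The vectors $\rho\ge0$ satisfying (5.9) form a convex set. The form $\langle\rho,u\rangle$ is bilinear and $\mathcal K$ is compact and convex. By the minimax theorem, one of these vectors satisfies $\max_{u\in\mathcal K}\langle\rho,u\rangle\le2C_1s$.

Given $y\in\mathcal B$, let $a=s/\{s+\mathcal L(y)\}$. Since $\mathcal L(x)\le s$, convexity gives $(1-a)x+ay\in\mathcal K$. Hence $\langle\rho,y\rangle\le2C_1\{s+\mathcal L(y)\}$. Substitution in (5.9) completes the proof. □

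**Control over one epoch.** We measure progress by
$$\Gamma(y)=\tfrac12\max_{u\in\mathcal B}\Psi(y,u),\qquad \Psi(y,u)=\langle\nabla\Phi(y),y-u\rangle+\Phi(y)-\Phi(u).$$
Explicitly,

$$\Psi(y,u)=2\langle c,y-u\rangle+P\{\ell_u/\ell_y-1+\log(\ell_u/\ell_y)\}, \tag{5.11}$$

which is convex in $y$. Put $\Xi=\min_{\mathcal B}\Phi$. Convexity of $\Phi$ gives $\Psi(y,u)\ge2\{\Phi(y)-\Phi(u)\}$, so $\Gamma(y)\ge\Phi(y)-\Xi\ge0$.

**Lemma 4.** *There is an absolute constant $C_2$ such that, if $\delta=C_2\eta\le1/14$, the output $x'$ of the epoch satisfies $\mathbb E\Gamma(x')\le0.6\,\Gamma(x)+2\delta(\Xi+\kappa)$.*

*Proof.* We first bound the regret of (3.1). Consider one coordinate and drop its index. Put $\eta'=\eta/\sigma$, $m=\hat g-c$, $y_t^+=y_te^{\eta'\zeta_t}$ and $\mathrm{kl}(u,y)=u\log(u/y)-u+y$.

For $u\in[0,1]$, the definition of $y_t$ gives $\{\log(y_t/y_{t-1}^+)-\eta'm\}(u-y_t)\ge0$. Hence
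$$\eta'm(u-y_t)\le\mathrm{kl}(u,y_{t-1}^+)-\mathrm{kl}(u,y_t).$$
Since $|\eta'\zeta_t|\le1$, we also have
$$\eta'\zeta_t(u-y_t)\le\mathrm{kl}(u,y_t)-\mathrm{kl}(u,y_t^+)+\eta'^2y_t\zeta_t^2 .$$
Sum over $t$ and over coordinates, using $\mathrm{kl}(u,y_0)\le u\log N+y_0$. For all $u\in\mathcal B$,

$$\sum_t\langle\hat g-c+\zeta_t,u-y_t\rangle\le\frac{\langle\sigma,u\rangle\log N+1}\eta+\eta\sum_t\sum_i\frac{y_{t,i}\zeta_{t,i}^2}{\sigma_i}. \tag{5.12}$$

Next, $\zeta_t$ is the value of $z\chi_t$ at the new observation, where $\chi_t=-h_{y_t}/(2+h_{y_t})$. As $h_{y_t}>-1$, we have $\chi_t^2\le\min\{1,2\varrho(h_{y_t})\}$. Also $Q(y_t)\le4Q(w_t)$, because $h_{y_t}=2h_{w_t}$. By (5.8), for all $y\in\mathcal B$,

$$\sum_i\frac{y_i}{\sigma_i}\,\mathbb E_t\zeta_{t,i}^2\le2P\{\langle y,z\rangle\chi_t^2\}\le C\{Q(w_t)+Q(y)\}. \tag{5.13}$$

Let a bar denote an average over $t$. Since $-\nabla\Phi(w_t)=\hat g-c+\mathbb E_t\zeta_t-\xi$,
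$$\overline{\langle\nabla\Phi(w_t),y_t-u\rangle}=\overline{\langle\hat g-c+\zeta_t,u-y_t\rangle}+\overline{\langle\mathbb E_t\zeta_t-\zeta_t,u\rangle}+\overline{\langle\zeta_t-\mathbb E_t\zeta_t,y_t\rangle}+\overline{\langle\xi,y_t-u\rangle}.$$
Call these four terms $I_1,\dots,I_4$.

- For $I_1$, use (5.12). Write each $\zeta_{t,i}^2$ as its conditional mean plus a martingale difference, and bound the means by (5.13) with $y=y_t$.
- For $I_2$, apply Lemma 2 to each coordinate with $b=2\sigma_i$, and then (5.13) with $y=u$. The remainder $C\eta\lambda\sum_i\sigma_iZ_i$ has mean at most $C\eta\lambda$.
- The term $I_3$ has mean zero and does not involve $u$.
- For $I_4$, write $y_t-u=2(w_t-x)-(u-x)$ and apply Lemma 3 at $w_t$ and at $u$.

Recall from (5.7) that $\lambda\langle\sigma,u\rangle\le C\Phi(u)$. We obtain a random variable $U$, not depending on $u$, with $\mathbb EU\le C\eta\{\Phi(x)+\kappa\}$ and

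$$\overline{\langle\nabla\Phi(w_t),y_t-u\rangle}\le C\eta\big\{\mathcal L(u)+\overline{\mathcal L(w_t)}\big\}+U\qquad\text{for all }u\in\mathcal B. \tag{5.14}$$

By (5.11), $P\varphi(1+h_y)=\Psi(x,y)+2\{\Phi(y)-\Phi(x)\}$. Since $\varrho(h)\le2\varphi(1+h)$, this gives $\mathcal L(y)\le4\Gamma(x)+5\Phi(y)$. On the left of (5.14), write $y_t-u=(w_t-u)+(w_t-x)$ and use convexity of $\Phi$ on the second part. For $C_2$ large enough,
$$\overline{\Psi(w_t,u)}+\Phi(u)-\Phi(x)\le\delta\big\{\Gamma(x)+\Phi(u)+\overline{\Phi(w_t)}\big\}+U,\qquad \mathbb EU\le\delta\{\Phi(x)+\kappa\}.$$

Let $\Psi^*=\max_u\overline{\Psi(w_t,u)}$. We have $\Phi(u)\ge\Xi$, $\Phi(x)\le\Xi+\Gamma(x)$ and $\overline{\Phi(w_t)}\le\Xi+\Psi^*/2$. Therefore
$$(1-\delta/2)\,\mathbb E\Psi^*\le(1+2\delta)\Gamma(x)+\delta(3\Xi+\kappa).$$
Convexity of $\Psi(\cdot,u)$ gives $\Gamma(x')\le\Psi^*/2$, and the lemma follows. □

Fix $\eta$ so that $\delta\le1/14$. By (5.8) and (5.11), $\Gamma(0)\le2N/n$, and $0.6^{3K}\cdot2N/n\le4/n$. The value $\hat x$ at the end of the fitting step therefore satisfies

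$$\mathbb E\Gamma(\hat x)\le\tfrac12\Xi+C\kappa. \tag{5.15}$$

**Control over the stages.** Put $\Delta(v)=|v|-1-P\log v(A)\ge0$. Let $v_k$ be the value of $v$ after stage $k$. Let $\vartheta_k=w^*(\tilde A)\in[0,1]$, computed with the thresholds of that stage, and put $\vartheta_0=1$. Define
$$\Theta_k=2\Delta(v_k)+\tfrac12X_k,\qquad X_k=P\big[\vartheta_k\,\varphi\{1/v_k(A)\}\big].$$
Then $\Theta_k\ge0$. Since $\varphi(r)\le r+1/r$, we have $\Theta_0\le CM$.

Suppose that the first $k$ calibrations succeed. Write $a=v_{k-1}(A)$ and $a'=v_k(A)$, both of which are at least $2^{-J}$. By (5.5), $P(1-\vartheta_k)\le2\kappa$.

We first bound the thresholds of stage $k$. If $\sigma_i>1$, the event $\{A_i>\sigma_ia/2\}$ has probability at least $(k-\frac14)\lambda$. The event that $A_i$ was truncated in stage $k-1$ has probability at most $(k-\frac34)\lambda$. So there is an event $E_i$ of probability exactly $\lambda/2$ on which the first occurs and the second does not, and $\lambda\sigma_i/4\le P(A_i1_{E_i}/a)$.

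Multiply by $w_i^*$ and sum. The part where $a\ge1/2$ is at most $4\kappa$, by Lemma 1. The part where $a<1/2$ is at most $7X_{k-1}$, because $\sum_iw_i^*A_i1_{E_i}\le\vartheta_{k-1}$ and $r\le7\varphi(r)$ for $r\ge2$. Including the indices with $\sigma_i=1$, we obtain $\lambda\langle\sigma,w^*\rangle\le28X_{k-1}+17\kappa$. Hence

$$\Delta(v_{k-1})+\lambda\langle\sigma,w^*\rangle/112\le\tfrac12\Theta_{k-1}+\kappa. \tag{5.16}$$

Now take $u=w^*/2$, so that $\ell_u=(a+\vartheta_k)/2$. Concavity in $\vartheta_k$ gives

$$\log\ell_u\ge\vartheta_k\log\frac{a+1}2+(1-\vartheta_k)\log\frac a2\ge\tfrac12\log a-(J+1)(1-\vartheta_k). \tag{5.17}$$

With (5.16), this shows that

$$\Xi\le\Phi(u)\le\tfrac14\Theta_{k-1}+CL\kappa. \tag{5.18}$$

Since $\ell_{\hat x}\le a'$, we also have
$$2\Big(\frac{\ell_u}{\ell_{\hat x}}-1\Big)\ge\Big(\frac a{a'}-1\Big)+\Big(\frac{\vartheta_k}{a'}-1\Big)\ge\log a-2\log a'+\vartheta_k\varphi(1/a')-(J+1)(1-\vartheta_k).$$
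Insert this and (5.17) in (5.11), and use $2|\hat x|=2|v_k|-|v_{k-1}|$. The result is
$$2\Gamma(\hat x)\ge\Psi(\hat x,u)\ge\Theta_k-\Delta(v_{k-1})-\lambda\langle\sigma,w^*\rangle/112-CL\kappa .$$
Together with (5.15), (5.16) and (5.18), this bounds the conditional mean of $\Theta_k$ by $\frac34\Theta_{k-1}+CL\kappa$.

Let $\mathcal O$ be the event that all calibrations succeed. Iterating,
$$\mathbb E(\Theta_K1_{\mathcal O})\le CM(3/4)^K+CL\kappa\le CL\kappa .$$
We have $\mathcal E(\hat w)=\log|v_K|-P\log v_K(A)\le\Delta(v_K)$. We also have $\mathcal E(\hat w)\le\log(2M2^J)\le CL$ in all cases, so the complement of $\mathcal O$ contributes at most $CL^3/n$. Finally, $\lambda\le CL^4/n$ gives $L\kappa\le CL^7d_n/n$. □

**Proof of Theorem 2.** For the upper bound we may assume that $\min_w\mathrm{KL}(f,f_w)$ is finite. The minimum is then attained at $w^*$, and
$$\mathrm{KL}(f,f_{\hat w})=\mathrm{KL}(f,f_{w^*})+\mathcal E(\hat w).$$
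Let $E=\{f\le4f_{w^*}\}$. Since $4f_{w^*}/(f_u+f_{w^*})^2\le1/f_u$, we have $P(\pi^u\pi^{uT}1_E)\preceq\mathcal I(u)$. The matrix $P(\pi^u\pi^{uT}1_{E^c})$ has trace at most $P(E^c)\le4\mathrm H^2(f,f_{w^*})$. Hence $d_n\le D_n+4n\,\mathrm{KL}(f,f_{w^*})$, and Theorem 1 applies.

For the lower bound fix $u\in\mathcal S$, put $\bar{\mathcal I}=\mathcal I(u)-uu^T$, and consider
$$g_\beta=f_u+\sum_i\beta_iu_i(f_i-f_u),\qquad\beta\in[-\tfrac14,\tfrac14]^M .$$
These densities belong to $\mathcal F_M$ and lie between $f_u/2$ and $3f_u/2$. Their Fisher information is at most $2\bar{\mathcal I}$, and
$$\mathrm H^2(g_\beta,g_{\beta'})\ge\tfrac16(\beta-\beta')^T\bar{\mathcal I}(\beta-\beta').$$
Replacing an estimator by a nearest $g_{\hat\beta}$ multiplies its loss by at most 4.

Give the $\beta_i$ independent priors with density $4\cos^2(2\pi t)$, which vanishes at the end points and has Fisher information $16\pi^2$. The van Trees inequality states that the Bayes mean squared error matrix is at least the inverse of the sum of the prior information and the expected sample information (Van Trees, 1968; Gill and Levit, 1995). Here it gives
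$$\mathbb E(\hat\beta-\beta)(\hat\beta-\beta)^T\succeq(2n\bar{\mathcal I}+16\pi^2I)^{-1}.$$
Thus $\mathcal R_n(\mathcal F_M)\ge\mathrm{df}_{1/n}(\bar{\mathcal I})/(Cn)$. Since $\mathrm{df}_{1/n}(\mathcal I(u))\le\mathrm{df}_{1/n}(\bar{\mathcal I})+1$, we obtain (4.1), and (4.2) follows. □

**Proof of Corollary 1.** Move each $\theta$ to a component minimising $\mathrm{KL}(f_\theta,f_i)$. Joint convexity of the divergence gives $\min_w\mathrm{KL}(f,f_w)\le1/n$ for all $f\in\mathcal F$. Apply (4.1) and $\mathcal R_n(\mathcal F_M)\le\mathcal R_n(\mathcal F)$. □

**Proof of Theorem 3.** We may assume that $n$ exceeds an absolute constant. Here $L\le C\log n$. The density of $\log(\chi_p^2/p)$ is
$$k(s)=k(0)\exp\{p(1+s-e^s)/2\},\qquad 1/C\le k(0)\le\sqrt p,$$
where the bounds follow from Stirling's formula. Write $k_\theta=k(\cdot-\theta)$. Let $q_G$ be the density of $\log(V\chi_p^2/p)$, and put $q_w=\sum_iw_ik_{\theta_i}$. A superscript $c$ denotes censoring. Censored densities are taken with respect to Lebesgue measure plus unit masses at $\pm b_n$.

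Condition on $\hat\Omega$. Since $\|Z\|$ and $Z/\|Z\|$ are independent, $Y^T\hat\Omega^{-1}Y$ is the product of a $\chi_p^2$ variable and an independent positive variable. The density $q$ of $S$ is therefore exactly a mixture of the $k_\theta$.

**Control over the approximation error.** Let $\theta$ lie in the range of the grid. Choose one of its two neighbours $\theta'$ at random so that $\varepsilon=e^{\theta'-\theta}-1$ has mean zero, and let $\varepsilon'$ be an independent copy of $\varepsilon$. The gamma integral gives
$$\int\frac{(\mathbb Ek_{\theta'}-k_\theta)^2}{k_\theta}=\mathbb E(1-\varepsilon\varepsilon')^{-p/2}-1\le\frac Cn,$$
because $|\varepsilon|\le2p^{-1/2}n^{-1/4}$ and the linear term has mean zero.

Move any other $\theta$ to the nearer end of the grid. Chernoff's bound gives $\Pr\{|\log(\chi_p^2/p)|>3b_n\}\le C/n$, so both censored laws put mass at least $1-C/n$ on the same end point. By convexity, $\mathrm H^2(q^c,q_w^c)\le C/n$ for some $w\in\mathcal S$.

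Mix $w$ with the uniform weights in proportion $1/n$. This preserves the bound and ensures that $q^c/q_w^c\le CnM\sqrt p$. The elementary inequality $r\log r-r+1\le C(1+\log_+r)(\sqrt r-1)^2$ then gives
$$\min_w\mathrm{KL}(q^c,q_w^c)\le C\log n/n .$$

**Control over the effective dimension.** The function $k$ is entire. For $|t|\le t_0=\min\{1,\sqrt{\log n/p}\}$,

$$|k(s+it)|=(\cos t)^{-p/2}k(s+\log\cos t)\le n. \tag{5.19}$$

By Cauchy's estimate, on any interval of length $t_0$ every mixture of the $k_\theta$ is within $n^{-2}$ of a polynomial of degree $\lceil3\log_2n\rceil$. So on $[-b_n,b_n]$ all the $k_{\theta_i}$ are within $n^{-2}$ of a single space of piecewise polynomials, of dimension at most $Cb_n\log n/t_0$.

Split the integral defining $\mathcal I(u)$ into three parts.

- The end points contribute a matrix of rank at most 2.
- The set where $q_u<n^{-2}$ contributes trace at most $2b_nn^{-2}\le2/n$.
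- On the rest, the vector $(u_ik_{\theta_i}/\sqrt{q_u})_i$ lies in a fixed space of the above dimension, up to an error whose squared norm integrates to at most $2/n$.

Subadditivity and the argument for (5.1) give $D_n\le Cb_n(\log n+\sqrt{p\log n})$. Let $\varepsilon_n^2$ denote the middle term in (4.3). Theorem 2, applied to the second half of the sample, yields $\mathbb E\,\mathrm H^2(q^c,q_{\hat w}^c)\le C\varepsilon_n^2$.

**Control over the eccentricity matrix.** Sheppard's formula gives $\mathbb E\operatorname{sign}(Y_jY_l)=(2/\pi)\arcsin\Omega_{jl}$. Let $e_n$ be the Frobenius error of $\hat\Omega$ before any replacement by the identity. Then $\mathbb Ee_n^2\le Cp^2/n$. Also
$$\mathrm H(f_{\Omega,G},f_{\hat\Omega,G})\le\mathrm H\{\phi(\cdot|\Omega),\phi(\cdot|\hat\Omega)\}\le Ce_n/\nu .$$
The last inequality is trivial if $e_n\ge\nu/2$. Otherwise it follows from the formula for the divergence between two normal laws.

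Under $f_{\hat\Omega,G}$ the statistic $S$ has density $q_G$. Hellinger distance cannot increase under a transformation of the data, so $\mathrm H(q^c,q_G^c)\le Ce_n/\nu$. Hence

$$\mathbb E\,\mathrm H^2(q_G^c,q_{\hat w}^c)\le C\{p^2/(\nu^2n)+\varepsilon_n^2\}. \tag{5.20}$$

The densities $f_{\hat\Omega,G}$ and $\hat f$ have the same conditional law given $S$, so $\mathrm H(f_{\hat\Omega,G},\hat f)=\mathrm H(q_G,q_{\hat w})$. Let $\pi_n$ be the probability in (4.3). The mass of $q_{\hat w}$ outside $[-b_n,b_n]$ is at most $2\pi_n+2\mathrm H^2(q_G^c,q_{\hat w}^c)$. Therefore
$$\mathrm H^2(q_G,q_{\hat w})\le3\mathrm H^2(q_G^c,q_{\hat w}^c)+3\pi_n,$$
and (4.3) follows from the triangle inequality.

For (4.4), let $p$ and $\Omega$ be fixed, so that $t_0=1$ for large $n$. Both $q_G$ and $q_{\hat w}$ are bounded by $\sqrt p$. By (5.20), their difference has norm $O_p(n^{-1/2}\log^{9/2}n)$ in $L^2[-b_n,b_n]$.

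Expansion in Legendre polynomials shows that a polynomial of degree $m\ge1$, evaluated at the centre of a unit interval, is at most $C\sqrt m$ times its $L^2$ norm on that interval. With the approximation following (5.19), this gives $|q_{\hat w}-q_G|=O_p(n^{-1/2}\log^5n)$ uniformly on compact sets. Finally,
$$f_{\Omega,G}(y)=\frac{\Gamma(p/2)}{\pi^{p/2}(\det\Omega)^{1/2}}\,r^{-p}\,q_G\{\log(r^2/p)\},\qquad r^2=y^T\Omega^{-1}y,$$
where $\Gamma$ now denotes the gamma function. The same formula with $\hat\Omega$ and $q_{\hat w}$ gives $\hat f$. On $D$ the radius $r$ is bounded away from zero and infinity, $q_G$ and its derivative are bounded, and $\hat\Omega-\Omega=O_p(n^{-1/2})$. This proves (4.4). □
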